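# Spectral Dai-Yuan-Type Methods with Parameters Uniformly above One: The Optimal Halving Time on Quadratics under Exact Line Search Is $\kappa^{3/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

Under exact line search, the spectral Dai-Yuan-type conjugate gradient method of Zhou and Ni has spectral parameter 2. We study how much can be gained on strictly convex quadratics by keeping the line search exact and allowing arbitrary parameters $\theta_k\ge\theta_*$, where $\theta_*>1$ is fixed. An explicit tridiagonal problem, of condition number at most $\kappa$ and dimension about $\kappa^{3/4}$, forces every such sequence to spend $\Omega(\kappa^{3/4})$ iterations on halving the objective gap. Conversely, for every quadratic of condition number at most $\kappa$ and every starting point, some such sequence halves the gap in $O(\kappa^{3/4}\log^{12}\kappa)$ iterations. This sequence depends on the spectral data of the problem, and no upper bound is imposed on its terms.

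## 1. Introduction

A spectral conjugate gradient method rescales the gradient term of a conjugate gradient direction. Many formulas for the scaling factor have been proposed, so it is natural to ask what the best possible choice could achieve. We answer this question for a class containing the method of Zhou and Ni [1], on the model problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx. \tag{1}$$

The minimizer has been translated to the origin, so $f$ is also the objective gap. The dimension is unrestricted, and we assume the following.

(**P1**) The matrix $A$ is symmetric and positive definite.

(**P2**) The condition number of $A$ is at most $\kappa$.

Write $g_k=Ax_k$ and $y_k=g_{k+1}-g_k$. The iterations considered here are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\,d_k. \tag{2}$$

The coefficient of $d_k$ is due to Dai and Yuan [2], and the spectral form of the direction to Birgin and Martínez [3]. Zhou and Ni [1] chose

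$$\theta_{k+1}=\max\left\{\frac{2|g_k^Td_k|}{|d_k^Ty_k|},\ \frac{2g_{k+1}^Td_k-g_k^Td_k}{d_k^Ty_k}\right\}. \tag{3}$$

They proved sufficient descent and $\liminf\|g_k\|=0$ under the strong Wolfe conditions, without a rate.

Throughout this paper the line search is exact. On (1), exact steps satisfy the strong Wolfe conditions whenever the Armijo constant is at most $1/2$. Formula (3) then gives $\theta_k=2$, whereas $\theta_k=1$ gives linear conjugate gradients [4], which halve $f$ in $O(\sqrt\kappa)$ iterations. For positive parameters, the two inequalities behind the analysis in [1, Lemmas 1 and 2] hold precisely when $\theta_k\ge1$. They hold with a uniform margin precisely when

$$\theta_k\ge\theta_*>1\qquad\text{for all }k\ge1. \tag{4}$$

Several earlier results bear on this class. Gilbert and Nocedal [5] proved convergence for conjugate gradient coefficients dominated by the Fletcher-Reeves coefficient; with exact searches, (2) is equivalent to dividing that coefficient by $\theta_{k+1}$. Das Gupta et al. [6] obtained worst-case bounds for nonlinear conjugate gradients on smooth strongly convex functions. Kuruzov et al. [7] showed that exact subspace methods with unsuitable memory do not accelerate on that function class. Their hard functions are not quadratic.

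On quadratics, Akaike [8] proved that steepest descent approaches a two-cycle, and Colbrook et al. [9] settled the corresponding question for restarted conjugate gradients. Pronzato et al. [10] found that switching between restart lengths one and two can speed up convergence considerably. Young [11], Pronzato and Zhigljavsky [12], and Gonzaga and Schneider [13] accelerated gradient methods by giving up exact steps. For the best parameters satisfying (4), the only earlier bounds we know are the general Krylov lower bound $\Omega(\sqrt\kappa)$ [14] and the steepest descent upper bound $O(\kappa)$.

Let $N(\kappa,\theta_*)$ be the least $N$ with the following property: for every problem (1) and every $x_0$, some sequence satisfying (4) gives $f(x_k)\le f(x_0)/2$ for some $k\le N$. We prove that, for fixed $\theta_*>1$ and large $\kappa$,

$$c\,\kappa^{3/4}\le N(\kappa,\theta_*)\le C\,\kappa^{3/4}\log^{12}\kappa. \tag{5}$$

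Here and below, $c$ and $C$ denote positive constants depending at most on $\theta_*$. The lower bound covers every adaptive rule, even one that knows $A$ in advance.

Section 2 describes the method and establishes three properties valid for all parameters satisfying (4). Sections 3 and 4 prove the lower and upper bounds. Section 5 concludes.

## 2. Spectral Dai-Yuan-Type Method with Free Parameters

**Algorithm**

*Step 1* (initialization). Given $x_0$ and $\theta_*>1$, put $k=0$.

*Step 2* (termination). Stop if $g_k=0$.

*Step 3* (search direction). If $k\ge1$, select any $\theta_k\ge\theta_*$. Form $d_k$ by (2).

*Step 4* (line search). Let $x_{k+1}$ minimize $f$ on $x_k+\mathbb Rd_k$. Increase $k$ by one and return to Step 2.

We use the notation

$$\rho_k=\frac1{\theta_k},\quad \rho=\frac1{\theta_*},\quad v_k=\frac{d_k}{g_k^Td_k},\quad a_k=v_k^TAv_k,\quad b_k=\|g_k\|^2,\quad \tau_k=\frac1{a_kb_k},$$

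with $\rho_0=0$ and $v_{-1}=0$. For $k\ge1$, exactness of the line search gives $d_k=-\theta_kg_k-b_kv_{k-1}$ and $g_k^Td_k=-\theta_kb_k$. Hence

$$v_k=\rho_kv_{k-1}+\frac{g_k}{b_k},\qquad x_{k+1}=x_k-\frac{v_k}{a_k},\qquad Av_k=a_k(g_k-g_{k+1}), \tag{6}$$

$$g_k^Tv_k=1,\qquad g_{k+1}^Tv_k=0,\qquad f(x_k)-f(x_{k+1})=\frac1{2a_k}. \tag{7}$$

Thus $\tau_k$ is the coefficient of $-g_k$ in the step from $x_k$. All statements below concern steps taken before termination.

**Lemma 1.** *Let $m_k=-a_kg_k^Tg_{k+1}$. Then $m_0=0$ and, for $k\ge1$,*

$$m_k=\rho_km_{k-1}+\rho_k(1-\rho_k)a_{k-1}b_k,\qquad a_k\ge(1-\rho)^2a_{k-1}. \tag{8}$$

*Proof.* Since $v_0$ is parallel to $g_0$, we have $m_0=0$. Put $c_k=v_k^TAv_{k-1}$. By (6),

$$c_k=\rho_ka_{k-1}+\frac{g_k^TAv_{k-1}}{b_k}=-(1-\rho_k)a_{k-1}-\frac{m_{k-1}}{b_k}.$$

Also $g_k=b_k(v_k-\rho_kv_{k-1})$ and $g_{k+1}^Tv_{k-1}=-c_k/a_k$, so $m_k=-\rho_kb_kc_k$. This proves the recurrence, which shows that every $m_k$ is nonnegative. Therefore $(1-\rho)^2a_{k-1}^2\le c_k^2\le a_ka_{k-1}$. □

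Next we bound the distance travelled in terms of the $\tau_k$ alone.

**Lemma 2.** *For every $N\ge1$,*

$$\|x_N-x_0\|^2\le Cf(x_0)\sum_{k<N}\tau_k. \tag{9}$$

*Proof.* Let $K_k=\|v_k\|^2/a_k$, so that $\|x_{k+1}-x_k\|^2=K_k/a_k$. For $j\le k$ put $\Delta=f(x_j)-f(x_{k+1})$. By (7) and the Cauchy-Schwarz inequality,

$$\|x_{k+1}-x_j\|^2\le2\Delta\sum_{i=j}^kK_i. \tag{10}$$

Convexity gives $\Delta^2\le b_j\|x_{k+1}-x_j\|^2$. Hence $1/a_k\le2\Delta\le4b_j\sum_{i=j}^kK_i$.

Since $\|v_k\|^2=\rho_k^2\|v_{k-1}\|^2+1/b_k$, this bound and (8) give, for any integer $l_0\ge1$,

$$K_k\le\sum_{l}\frac{\rho^{2l}}{a_kb_{k-l}}\le\sum_{l<l_0}\frac{\tau_{k-l}}{(1-\rho)^{2l}}+4\sum_{l\ge l_0}\rho^{2l}\sum_{i=k-l}^kK_i,$$

where $0\le l\le k$. Choose $l_0$ with $4\sum_{l\ge l_0}(l+1)\rho^{2l}\le1/2$. Summation over $k<N$ yields $\sum K_k\le2l_0(1-\rho)^{-2l_0}\sum\tau_k$. Now apply (10) with $j=0$ and $k=N-1$. □

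We have $g_k=P_k(A)g_0$ and $v_k=V_k(A)g_0$, where the polynomials are defined by

$$P_0=1,\qquad V_k=\rho_kV_{k-1}+P_k/b_k,\qquad P_{k+1}=P_k-\lambda V_k/a_k. \tag{11}$$

For a polynomial $Q$ write $\langle Q\rangle=g_0^TQ(A)g_0$. The next lemma is the main structural fact. It says that $\tau_k$ can be large only if $v_k$ has spectral mass just above the largest zero of $V_k$. Its proof uses a Christoffel-Darboux identity [15] and replaces orthogonality of the gradients by (8).

**Lemma 3.** *Let $k\ge1$. The polynomial $V_k$ has degree $k$ and has $k$ positive zeros. The largest zero $z$ exceeds $g_0^TAg_0/b_0$. With $W=V_k/(\lambda-z)$,*

$$(1-\rho)\tau_k\le\frac{\langle\lambda(\lambda-z)W^2\rangle}{\langle\lambda(\lambda-z)^2W^2\rangle}. \tag{12}$$

*Proof.* Put $R_{2j}(t)=(-1)^jP_j(t^2)$ and $R_{2j+1}(t)=(-1)^jtV_j(t^2)$. Then

$$R_{2j+1}=tR_{2j}/b_j-\rho_jR_{2j-1},\qquad R_{2j+2}=tR_{2j+1}/a_j-R_{2j}.$$

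A three-term recurrence of this form with positive coefficients generates polynomials with real simple zeros, and the zeros of consecutive polynomials strictly interlace [15, Chapter I]. Since the zero of $P_1$ is $g_0^TAg_0/b_0$, the assertions about zeros follow. Moreover $R_j(\sqrt z)>0$ for $j\le2k$. Writing $p_j=P_j(z)$ and $q_j=V_j(z)$, we obtain

$$p_jq_{j-1}<0\qquad(1\le j\le k). \tag{13}$$

Define $S_{-1}=0$ and $S_j=\rho_jS_{j-1}+p_jP_j/b_j$. Then

$$(\lambda-z)S_j=p_j\lambda V_j-zq_jP_j=p_{j+1}\lambda V_j-zq_jP_{j+1}=a_j(p_{j+1}P_j-p_jP_{j+1}). \tag{14}$$

Indeed, the last two equalities follow from $\lambda V_j=a_j(P_j-P_{j+1})$, and the first then follows by induction from (11).

Let $E_j=\langle(\lambda-z)S_j^2\rangle$. For $j\ge1$, equations (14) and (8) give

$$\begin{aligned}E_j-\rho_j^2E_{j-1}&=\frac{p_j}{b_j}\big\langle P_j(\lambda-z)(S_j+\rho_jS_{j-1})\big\rangle\\&=a_jp_jp_{j+1}-\rho_ja_{j-1}p_{j-1}p_j+\frac{m_j-\rho_jm_{j-1}}{b_j}\,p_j^2\\&=a_jp_jp_{j+1}-\rho_ja_{j-1}p_{j-1}p_j+\rho_j(1-\rho_j)a_{j-1}p_j^2.\end{aligned}$$

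Consequently $F_j=E_j-a_jp_jp_{j+1}$ satisfies

$$F_0=0,\qquad F_j=\rho_j^2F_{j-1}-\rho_j(1-\rho_j)zp_jq_{j-1}.$$

By (13), $F_j\ge0$ for $j\le k$. Since $q_k=0$, we have $\rho_kq_{k-1}=-p_k/b_k$, and therefore $F_k\ge(1-\rho)zp_k^2/b_k$.

On the other hand, $q_k=0$ implies $p_{k+1}=p_k$ and $S_k=p_k\lambda W$. As $a_k=\langle\lambda(\lambda-z)^2W^2\rangle$, it follows that $F_k=zp_k^2\langle\lambda(\lambda-z)W^2\rangle$. Division by $zp_k^2a_k$ proves (12). □

## 3. Convergence Analysis: The Lower Bound

We bound the quotient in (12) for the Laguerre weight $e^{-t}$. The scale $d^{1/3}$ below is the classical spacing of the largest Laguerre zeros [16]. We need an estimate for arbitrary positions of the zeros, and obtain it by a harmonic measure comparison of the kind used in weighted potential theory [17].

**Lemma 4.** *Let $z>0$. Let $Q$ be a polynomial of degree $d\ge1$, nonnegative on $[0,\infty)$, all of whose zeros lie in $[-1,z]$. For $\varphi(t)=Q(t)e^{-t}$ and an absolute constant $C_0$,*

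$$\int_z^\infty(t-z)\varphi(t)\,dt\le C_0d^{-1/3}\int_0^\infty(t-z)^2\varphi(t)\,dt. \tag{15}$$

*Proof.* Normalize the integral on the right to be 1, and call the left side $I$. The function $\log\varphi$ is concave on $(z,\infty)$. Let $h_0>0$ maximize $h\varphi(z+h)$, and put $t_0=z+h_0$. Stationarity gives $1\ge1/h_0+d/(t_0+1)$, so $h_0\ge1$ and $t_0\ge d/2$. Put $h_1=t_0^{1/3}$ and $R=h_1/h_0$. It suffices to bound $h_1I$ by an absolute constant.

The function $h\varphi(z+h)$ increases on $[0,h_0]$, so at least half of $I$ comes from $h\ge h_0/2$. Thus $I\le4/h_0$, which settles the case $R\le16$.

Suppose $R>16$. Then $h_1>16$, and so $h_0<h_1\le z$. The tangent to $\log\varphi$ at $t_0$ has slope $-1/h_0$. Hence

$$\varphi(z+h)\le\varphi(t_0)e^{1-h/h_0}\quad(h>0),\qquad I\le e\,h_0^2\varphi(t_0). \tag{16}$$

For $0<\eta<1$ and $y\in\mathbb R$ define

$$T=\frac z{1-\eta^2},\qquad t(y)=\frac z{1+y^2},\qquad d\omega_\eta=\frac{\eta\,dy}{\pi(\eta^2+y^2)},\qquad G(\eta)=\log\frac{1+\eta}{1-\eta}.$$

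The Poisson formula states that $\int\log|y-\zeta|\,d\omega_\eta=\log|i\eta-\zeta|$ when $\operatorname{Im}\zeta\le0$. Applying it to $t(y)-s=(z-s-sy^2)/(1+y^2)$ gives

$$\log(T-s)-\int\log|t(y)-s|\,d\omega_\eta=\begin{cases}G(\eta),&0\le s\le z,\\ G(\eta)-G\big(\eta\sqrt{-s/(z-s)}\big),&s<0.\end{cases}$$

In both cases the right side, divided by $\eta$, is a power series in $\eta$ with nonnegative coefficients. Also $T-\int t(y)\,d\omega_\eta=T-z/(1+\eta)=\eta T$. Summing over the zeros of $Q$, we find that

$$\frac1\eta\left[\log\varphi(T)-\int\log\varphi(t(y))\,d\omega_\eta\right]+T\quad\text{is nondecreasing in }\eta. \tag{17}$$

For $i=0,1$ let $\eta_i^2=h_i/(z+h_i)$, which corresponds to $T=z+h_i$. Put $r=\eta_0/\eta_1$ and $X=z\eta_0^2$. Then $R^{-1/2}\le r\le1/2$, $X\ge h_0/2$, and $\eta_0h_1\le1$. Set

$$H_i=\log\big(X^3\varphi(z+h_i)\big),\qquad U(y)=\log\big(X^3\varphi(t(y))\big).$$

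Since $0\le\omega_{\eta_0}-r\omega_{\eta_1}\le\omega_{\eta_0}$ as measures, (17) implies

$$H_0-rH_1\le\int\max\{U,0\}\,d\omega_{\eta_0}+1. \tag{18}$$

To estimate the integral, write $y=\eta_0s$ and $\chi=|s|^5/(1+s^2)^3\le1$. The normalization gives

$$1\ge\int_0^z(z-t)^2\varphi\,dt=\int_{\mathbb R}\frac{e^U|s|^5\,ds}{(1+\eta_0^2s^2)^4}\ge\pi\int e^U\chi\,d\omega_{\eta_0}.$$

Now $\max\{U,0\}\le e^U\chi+\log(1/\chi)$ and $\int\log(1/\chi)\,d\omega_{\eta_0}=6\log2$. So the right side of (18) is at most 6.

By (16), $H_1\le H_0+1-R$. Therefore $(1-r)H_0\le7-\sqrt R$, and so $H_0\le14-\sqrt R$. The second part of (16) now gives $h_1I\le8e^{15}Re^{-\sqrt R}$, which is bounded. □

Our example is a weighted version of the familiar tridiagonal hard function [14]. For $\kappa\ge256$ let $n=\lfloor\kappa^{3/4}\rfloor$ and $\mu=4n/\kappa\le1$. For $x=(t_0,\dots,t_n)$ and $t_{n+1}=0$, define

$$f(x)=\frac\mu2\sum_{j=0}^nt_j^2+\frac12\sum_{j=1}^nj\,(t_j-t_{j+1})^2,\qquad x_0=A^{-1}(2,1,0,\dots,0)^T. \tag{19}$$

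**Theorem 5.** *Problem (19) satisfies (P1) and (P2). For each $\theta_*>1$ there are $c>0$ and $\kappa_0$ such that, when $\kappa\ge\kappa_0$, every run of (2) on (19) with exact line search and parameters satisfying (4) has*

$$f(x_k)>f(x_0)/2\qquad\text{for all }k<c\,\kappa^{3/4}.$$

*Proof.* We have $A=\mu I+\operatorname{diag}(0,\mathcal J)$, where $\mathcal J\succ0$ has diagonal entries $2j-1$ and off-diagonal entries $-j$. By Gershgorin's theorem, the spectrum of $A$ lies in $[\mu,4n]$, which gives (P2).

The matrix $\mathcal J$ is the Jacobi matrix of the Laguerre polynomials $L_j$, which are orthonormal for $e^{-t}dt$ on $[0,\infty)$. Exactness of Gaussian quadrature [16] gives

$$\langle Q\rangle=4Q(\mu)+\int_0^\infty Q(\mu+t)e^{-t}dt\qquad(\deg Q\le2n-1). \tag{20}$$

Let $N$ be the first index with $f(x_N)\le f(x_0)/2$. We may assume that it exists and that $N<n$. We have $2f(x_0)\le5/\mu$. The coordinate $t_0$ equals $2/\mu$ at $x_0$ and has modulus at most $\sqrt{5/2}/\mu$ at $x_N$. Lemma 2 therefore gives

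$$\sum_{k<N}\tau_k\ge c/\mu\ge c\,\kappa^{1/4}/4. \tag{21}$$

We first bound each $\tau_k$. For $1\le k<N$, evaluate (12) by (20). The atom at $\mu$ contributes a nonpositive term to the numerator, because $z>\mu$, and a nonnegative term to the denominator. Apply Lemma 4 to $Q(t)=(\mu+t)W(\mu+t)^2$, with $z-\mu$ in place of $z$. Since also $\tau_0\le5$, we obtain

$$\tau_k\le C(k+1)^{-1/3}\qquad(0\le k<N). \tag{22}$$

Next we bound their sum. Let $1\le k\le N$ and $s=k^{1/3}$. By (11), all $P_j(-s)$ and $V_j(-s)$ are positive, and

$$P_k(-s)\ge\prod_{j<k}(1+s\tau_j). \tag{23}$$

By (20), $\int_0^\infty P_k(\mu+t)^2e^{-t}dt\le b_k\le2\|A\|f(x_0)\le5\kappa$. For $u\ge0$,

$$0<L_j(-u)=\sum_{i=0}^j\binom ji\frac{u^i}{i!}\le e^{2\sqrt{ju}}.$$

Expand $P_k(\mu+t)$ in $L_0,\dots,L_k$, evaluate at $t=-s-\mu$, and use the Cauchy-Schwarz inequality. This gives

$$\log P_k(-s)\le2\log\kappa+3k^{2/3}. \tag{24}$$

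For $\lfloor k/2\rfloor\le j<k$, (22) gives $s\tau_j\le C$, and hence $\log(1+s\tau_j)\ge cs\tau_j$. By (23) and (24),

$$\sum_{\lfloor k/2\rfloor\le j<k}\tau_j\le C\big(k^{1/3}+k^{-1/3}\log\kappa\big).$$

Summing over $k=N,\lfloor N/2\rfloor,\dots,1$ yields $\sum_{j<N}\tau_j\le C(N^{1/3}+\log\kappa)$. Comparison with (21) proves the theorem. □

## 4. Convergence Analysis: The Upper Bound

We now show that the exponent $3/4$ is attained. The run is divided into stages of roughly $\kappa^{1/4}$ steps. Each stage either lowers $f$ by roughly $\kappa^{-1/2}$ or raises the upper end of the significant part of the spectrum by roughly that amount.

Throughout, $\kappa$ is large in terms of $\theta_*$, and

$$\ell=\log\kappa,\qquad w=\kappa^{-1/2}\ell^{-8}.$$

By scaling, we assume that the spectrum of $A$ lies in $[1/\kappa,1]$ and that $f(x_0)=1$. We temporarily allow restarts, that is, $\rho_k=0$ in (6). They are removed at the end.

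Following Akaike [8], we attach to a point with gradient $g\neq0$ the number $b=\|g\|^2$ and the spectral probability measure $\nu$ defined by $\int Q\,d\nu=g^TQ(A)g/b$. In this section $z$ and $\gamma$ denote the mean and variance of $\nu$. A move that replaces $g$ by $\Pi(A)g$ multiplies $b$ by $\int\Pi^2d\nu$ and reweights $\nu$ by $\Pi^2$. We use two moves.

A *single step* is a step with $\rho_k=0$. It has multiplier $1-\lambda/z$ and lowers $f$ by $b/(2z)$. The new measure is $d\nu'=(\lambda-z)^2d\nu/\gamma$, whose mean and variance we call $z'$ and $\gamma'$. The Cauchy-Schwarz inequality applied to $\gamma=\int(\lambda-z)(\lambda-z')\,d\nu$ gives Akaike's inequality

$$\gamma'\ge\gamma. \tag{25}$$

A *double step* with parameter $r\in[0,\rho]$ is a single step followed by a step with $\rho_k=r$. Put $B=\gamma/z$. By (6), the second step has $1/\tau_k=\hat z:=z'-r(2-r)B$, and the total multiplier $\Pi$ satisfies

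$$z\hat z\,\Pi=(\lambda-z)(\lambda-\hat z)-rB\lambda=(\lambda-z)(\lambda-z')+r(1-r)B(\lambda-z)-r\gamma. \tag{26}$$

In particular, $\Pi$ increases for $\lambda\ge(z+z')/2$. Squaring the last expression and integrating gives

$$\int\Pi^2d\nu=\frac{B^2}{\hat z^2}\left[\frac{\gamma'}\gamma-1+(1-r)^2\Big(1+\frac{r^2B}z\Big)\right]. \tag{27}$$

Formulas (25)–(27) remain valid if the $\lambda$-axis is rescaled. The next two lemmas will be used after such a rescaling, and their implied constants are absolute. Call $\nu$ *$h$-concentrated* if it is supported in $(0,\sqrt\kappa]$ and has mass at most $3\kappa^{-20}$ outside $[0,h]\cup[1-h,1]$.

**Lemma 6.** *Let $\nu$ be $h$-concentrated with $u=\nu([0,h])\in[1/\kappa,3/4]$. Suppose $h\le\varepsilon u$, where $\varepsilon\ge1/\kappa$ is below a small absolute constant. For a double step with $r\le1/10$, put $D=1+r/((1-r)(1-u))$.*

(i) *We have $1-z=u(1+O(\varepsilon))$ and $z'=u(1+O(\varepsilon))$. The multiplier is $1+O(\varepsilon)$ on $[0,h]$, is $D+O(\varepsilon)$ on $[1-h,1]$, and is $O(1/u)$ on $[0,1]$.*

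(ii) *The new mass $u^+$ of $[0,h]$ and the new variance $\gamma^+$ satisfy*

$$\frac{u^+}{1-u^+}=\frac{u}{1-u}\,\frac{1+O(\varepsilon)}{D^2},\qquad\gamma^+=u^+(1-u^+)(1+O(\varepsilon)).$$

(iii) *If $u\le1/3$, the multiplier has real zeros $u(1+O(\varepsilon+r))$ and $1-u(1+O(\varepsilon+r))$.*

*Proof.* Integration over the two clusters gives

$$z=1-u+O(\varepsilon u),\qquad\gamma=u(1-u)(1+O(\varepsilon)),\qquad\gamma z'=u^2(1-u)(1+O(\varepsilon)).$$

The exceptional mass contributes only $O(\kappa^{-18})$ to these integrals. Hence $B$, $z'$ and $\hat z/(1-r)^2$ all equal $u(1+O(\varepsilon))$. On $[1-h,1]$, expression (26) equals $u(1-r)[1-(1-r)u+O(\varepsilon)]$, which gives the value $D+O(\varepsilon)$. The other parts of (i) follow directly from (26).

Since $|\Pi|=O(\kappa^2)$ on the support, the exceptional mass contributes $O(\kappa^{-15})$ to the new moments of order at most two. Thus (i) implies (ii).

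If $u\le1/3$, then $z-\hat z\ge1/4$. By (26), the larger zero $\zeta$ is real and at least $z$, and $\zeta-z=rB\zeta/(\zeta-\hat z)=O(ru)$. The product of the zeros is $z\hat z$. This proves (iii). □

We shall place pairs of zeros with quadratic spacing near both ends of the spectrum. This imitates Chebyshev steps [11] and the symmetric pairs of [12]. The following estimate allows for errors in their positions.

**Lemma 7.** *Let $\lfloor\ell^4\rfloor\le i\le J\le\kappa$ be integers, and let $\zeta_j=(\tilde j/(2J))^2$ with $|\tilde j-j|\le\ell^2$ for $i<j\le J$. If $\ell^{3/2}i/(4J^2)\le t\le1/2$, then*

$$(1-t)^{24J}\prod_{j=i+1}^J|1-t/\zeta_j|\le\exp(-\ell^{3/2}/3). \tag{28}$$

*Proof.* Write $t=(s/(2J))^2$ with $s>0$. Then $s^2\ge\ell^{3/2}i$ and $(1-t)^{24J}\le e^{-6s^2/J}$.

If $s\le i$, then $s^2/\tilde j^2\le5/4$, and so $|1-s^2/\tilde j^2|\le e^{-s^2/\tilde j^2}\le e^{-s^2/(2j^2)}$. The left side of (28) is then at most $e^{-s^2/(2(i+1))}$, which suffices.

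If $s>i$, let $m=\lceil s\rceil$. The factor with $j=m$, if present, is at most 1. Every other factor is at most

$$|1-m^2/j^2|\exp\big(O(\ell^2/|j-m|+\ell^2/j)\big).$$

The product in (28) is therefore at most $e^{O(\ell^3)}Z_J/Z_i$, where $Z_p=\prod_{1\le j\le p,\ j\ne m}|1-m^2/j^2|$. Direct multiplication gives

$$Z_p=\binom{m-1}p\binom{m+p}p\quad(p<m),\qquad Z_p=\frac12\prod_{l=1}^m\Big(1+\frac m{p-m+l}\Big)\quad(p\ge m).$$

Thus $Z_i\ge2^i$. Also $Z_J\le e^{2m^2/J}$ if $m\le J/2$, and $Z_J\le8^m$ otherwise. In both cases $Z_J\le e^{5m^2/J}\le e^{6s^2/J}$. The left side of (28) is at most $2^{-i}e^{O(\ell^3)}$, which again suffices. □

We return to the original scale. Let $f_{\rm low}=\frac b2\int_{(0,w]}\lambda^{-1}d\nu$ be the part of $f$ carried by eigenvalues at most $w$. Call an iterate *active* if $f\ge1/2$ and $f_{\rm low}\ge1/4$. At an active iterate,

$$1/\kappa\le b\le2,\qquad b\,\nu([0,w])\ge1/(2\kappa). \tag{29}$$

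Define $\Lambda(q)=\nu([q,\infty))/b$. The *front* of an active iterate is the largest $q$ with $\Lambda(q)\ge\kappa^{-20}$; it lies in $(0,1]$. A move with multiplier $\Pi$ multiplies $\Lambda(q)^{1/2}$ by at least

$$\min_{\lambda\ge q}|\Pi(\lambda)|\Big/\int\Pi^2d\nu. \tag{30}$$

**Lemma 8.** *A single step between active iterates does not lower a front $q\ge2w$. In particular, it never lowers the front by more than $2w$.*

*Proof.* If $z(q-z)\ge\gamma$, then (30) equals $z(q-z)/\gamma\ge1$. Otherwise $s=\max\{q,z\}$ satisfies $\int\lambda(\lambda-s)\,d\nu\ge0$. By (29),

$$\int(\lambda-s)_+d\nu\ge\int\lambda(s-\lambda)_+d\nu\ge\frac w{4\kappa^2}\ge\kappa^{-3}.$$

Hence $\nu'([q,\infty))\ge\gamma^{-1}\int(\lambda-s)_+^2d\nu\ge\kappa^{-6}$, and the new front is at least $q$. □

**Lemma 9.** *From an active iterate with front $q$, at most $C\kappa^{1/4}\ell^4$ steps suffice to reach one of the following:*

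(a) *an inactive iterate;*

(b) *an active iterate with front at least $q+w$;*

(c) *an active iterate with front at least $q-\kappa^{-1/2}$, at which $f$ has fallen by at least $\kappa^{-1/2}/4$.*

*Proof.* We stop as soon as (a) or (b) occurs, so assume that neither does. With $\xi=q+w$, every iterate then satisfies (29) and $\nu([\xi,\infty))\le2\kappa^{-20}$.

Call an iterate *good* if a single step from it lowers $f$ by at least $\kappa^{-1/2}/4$. By Lemma 8, it suffices to reach a good iterate with front at least $q-\kappa^{-1/2}/2$. We may assume that the initial iterate is not good. Then $z>2\kappa^{-1/2}$ there, so $\kappa^{-1/2}\le\xi\le2$.

From now on, measure eigenvalues in units of $\xi$, leaving $b$ unchanged. Put

$$\bar w=w/\xi\le\ell^{-8},\qquad E_0=[0,\bar w],\qquad E_1=[1-\bar w,\infty),\qquad Y=z(1-z).$$

The measures are now supported in $(0,\sqrt\kappa]$, and

$$\nu([1,\infty))\le2\kappa^{-20},\qquad Y-\gamma=\int\lambda(1-\lambda)\,d\nu\ge-2\kappa^{-19}. \tag{31}$$

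A single step lowers $f$ by $b/(2\xi z)$. We claim that

$$\min\{z,1-z\}\le\bar w\ell^8/2\quad\Longrightarrow\quad\text{the iterate is good}. \tag{32}$$

Note that $\bar w\ell^8=\kappa^{-1/2}/\xi$. For small $z$, the claim follows from $b\ge1/\kappa$. For small $1-z$, use $(1-\bar w)\nu(E_0)\le1-z+2\kappa^{-19}$. This gives $\nu(E_0)\le\frac23\bar w\ell^8$, and so $b\ge\frac34\xi\kappa^{-1/2}$ by (29). Since $z\le1+2\kappa^{-19}$, the claim follows.

*Phase 1 (raising the variance).* We reach either a good iterate or one with $\gamma\ge0.23$, in at most $C\ell^2$ steps, while keeping the front at least $q$. Assume that no good iterate appears. By (29), (31) and (32),

$$\min\{z,1-z\}>\bar w\ell^8/2\ge\kappa^{-1/2}/4,\qquad\kappa^{-3}\le\nu(E_0)(z-\bar w)^2\le\gamma\le1.$$

Write $\Lambda=\nu(E_1)/b\le\kappa$. The front is at least $q$ exactly when $\Lambda\ge\kappa^{-20}$, and single steps preserve this by Lemma 8. By (30) and (31), a single step multiplies $\Lambda^{1/2}$ by at least

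$$(1-2\ell^{-8})Y/\gamma\ge1-3\ell^{-8}. \tag{33}$$

Let $r_0=\min\{\rho,1/10\}$, and let $\delta>0$ be small in terms of $r_0$. Call an iterate *calm* if $Y\le(1+\delta)\gamma$ and $\gamma'\le(1+\delta)\gamma$. By (25), (33), and the bounds on $\Lambda$ and $\gamma$, a run of at most $\ell^2$ single steps contains at most $C\ell$ iterates that are not calm. Hence two consecutive calm iterates appear within $C\ell$ single steps.

Apply the Cauchy-Schwarz inequality to $\gamma=\int\lambda(\lambda-z)\,d\nu=\int(1-\lambda)(z-\lambda)\,d\nu$, with the weights $\lambda$ and $|1-\lambda|$. Using (31), we get

$$\gamma\le zz',\qquad\gamma^2\le(1-z+\kappa^{-18})\big(\gamma(1-z')+\kappa^{-18}\big).$$

At a calm iterate, therefore,

$$z'\ge(1-\delta)(1-z),\qquad1-z'\ge(1-\delta)z. \tag{34}$$

So one of two consecutive calm iterates has $z\le(1+\delta)/2$. End the run of single steps there. If $z\ge0.4$, then $\gamma\ge0.23$ and the phase is complete.

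If $z<0.4$, take a double step with $r=r_0z$. By calmness, (31) and (34), both $B$ and $\hat z/(1-r)^2$ equal $(1-z)(1+O(\delta))$. The multiplier increases on $E_1$, and $\bar w\le2z\ell^{-8}$. Thus (26), (27) and (34) give

$$\min_{E_1}\Pi\ge\frac{1+r_0(1-z)}{1-r}\,(1-O(\delta)),\qquad\int\Pi^2d\nu=\frac{1+r_0^2Y}{(1-r)^2}\,(1+O(\delta)),$$

with absolute implied constants. For small $\delta$, the factor (30) is at least

$$\frac{1+r_0(1-2z)-r_0^2Y}{1+r_0^2Y}\,(1-O(\delta))\ge1+\frac{r_0}{10}.$$

In particular, the front remains at least $q$. Now start another run of single steps. The losses (33) over $C\ell^2$ steps amount to a factor $1-o(1)$. Since $\kappa^{-20}\le\Lambda\le\kappa$, there are at most $C\ell$ double steps, and the phase ends as claimed.

*Phase 2 (forming two clusters).* Put $J=\lfloor\bar w^{-1/2}\rfloor$ and $i_0=\lfloor\ell^4\rfloor$, so that $i_0\le J\le2\kappa^{1/4}\ell^4$. For $i_0\le i\le J$ define

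$$u_i=\Big(\frac i{2J}\Big)^2,\qquad\varepsilon_i=\frac{\ell^{3/2}}i,\qquad h_i=\varepsilon_iu_i.$$

Let $\Phi$ denote the product of all multipliers applied since the end of Phase 1. At that time, $E_0$ and $E_1$ both had mass at least $\kappa^{-21}$. Suppose that

$$|\Phi|\ge c|\Phi(0)|\ \text{ on }E_0,\qquad|\Phi|\ge c|\Phi(1)|>0\ \text{ on }E_1, \tag{35}$$

$$\left|\frac{\Phi(t)}{\Phi(0)}\right|,\ \left|\frac{\Phi(1-t)}{\Phi(1)}\right|\le Ce^{-\ell^{3/2}/3}\qquad(h\le t\le1/2). \tag{36}$$

Comparing $[h,1/2]$ with $E_0$ and $[1/2,1-h]$ with $E_1$ then shows that the current mass of $[h,1-h]$ is at most $\kappa^{-20}$. Together with (31), conditions (35) and (36) thus imply $h$-concentration.

Take $24J$ single steps. By (25) and (31), all their means lie in $[1/3,2/3]$. Each step contributes a factor at most $1-t$ to both quotients in (36), and at least $1-3\bar w$ to the ratios in (35). Thus (35) and (36) hold with $h=h_J$. Since $\gamma\ge0.23$, the lower cluster has mass $u\in[0.35,0.65]$.

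Next take double steps with $r=r_0$ as long as the resulting variance exceeds $3/16$. When it would not, choose $r\in[0,r_0]$ so that the new variance is exactly $3/16=u_J(1-u_J)$. This is possible by continuity, because $r=0$ does not lower the variance.

By Lemma 6(ii), each step with $r=r_0$ divides $u/(1-u)$ by at least $1+r_0$. The number of these steps is therefore bounded in terms of $r_0$, and $u$ stays in $[0.2,0.66]$. By Lemma 6(i) and the monotonicity of the multipliers on $[1,\infty)$, each step changes only the constants in (35) and (36). Hence $h_J$-concentration persists, which justifies the successive uses of Lemma 6. At the end, $u=1/4+o(1)$.

*Phase 3 (unbalancing the clusters).* For $i=J,J-1,\dots,i_0$ we maintain the following properties.

1. The variance is $u_i(1-u_i)$.
2. The measure is $h_i$-concentrated, and $u=\nu([0,h_i])\le1/3$.
3. For each $j$ with $i<j\le J$, this phase has used one double step, with zeros $(j'/(2J))^2$ and $1-(j''/(2J))^2$, where $|j'-j|,|j''-j|\le\ell^2$.

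They hold for $i=J$. Whenever they hold, $\gamma=u(1-u)+O(h_i)$ gives $u=u_i(1+O(\varepsilon_i))$, so Lemma 6 applies with $\varepsilon=2\varepsilon_i$.

Let $i>i_0$. A double step with $r=0$ leaves the variance at least $u_i(1-u_i)$. On the other hand, $u_{i-1}=u_i(1-O(1/i))$. By Lemma 6(ii), the choice $r=C_1\varepsilon_i$, with a large absolute constant $C_1$, makes the variance smaller than $u_{i-1}(1-u_{i-1})$. This choice is admissible because $\varepsilon_i=O(\ell^{-5/2})$. Some intermediate $r$ therefore gives property 1 for $i-1$.

Lemma 6(iii) gives $|i'-i|,|i''-i|=O(\ell^{3/2})$, which is property 3. Lemma 6(ii) gives $u^+\le1/3$. It remains to verify concentration.

Apply Lemma 7, with index $i-1$, to each quotient in (36). The $24J$ single steps supply the first factor in (28). The zeros of this phase near the relevant endpoint supply the product, and those near the other endpoint contribute factors of modulus at most 1. Thus (36) holds with $h=h_{i-1}$.

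All zeros of this phase lie strictly between $E_0$ and $E_1$. Since $\bar w\le J^{-2}$, their total contribution to each ratio in (35) is at least

$$1-O\Big(J\bar w+\sum_{j\ge i_0}j^{-2}\Big)\ge\frac12.$$

Hence (35) also holds, and the induction is complete.

At $i=i_0$ we have $1-z=u_{i_0}(1+o(1))\le\bar w\ell^8/2$, so the iterate is good by (32). The upper cluster has mass at least $1/2$. In the original units, the front is therefore at least $\xi(1-h_{i_0})\ge q-\kappa^{-1/2}/2$. The three phases use at most $C\ell^2+26J$ steps. □

**Theorem 10.** *For each $\theta_*>1$ there are $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, let (1) satisfy (P1) and (P2), and let $x_0\ne0$. Then there are finite parameters $\theta_k\ge\theta_*$, depending on $A$ and $x_0$, such that (2) with exact line search gives*

$$f(x_N)<f(x_0)/2\qquad\text{for some }N\le C\kappa^{3/4}\log^{12}\kappa.$$

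*Proof.* Apply Lemma 9 repeatedly while the iterate is active. Outcome (c) occurs at most $2\kappa^{1/2}$ times, and these stages lower the front by at most 2 in total. The front lies in $(0,1]$, so outcome (b) occurs at most $3/w$ times. An inactive iterate is therefore reached within $C\kappa^{3/4}\ell^{12}$ steps.

Suppose that $f\ge1/2$ there. Then $f_{\rm low}<1/4<f-f_{\rm low}$, and

$$b\,\nu((w,1])\ge2w(f-f_{\rm low})\ge2wf_{\rm low}\ge b\,\nu([0,w]).$$

Hence $z\ge w/2$ and $b\ge w/2$. A single step then lowers $f$ by at least $w/4$. It does not increase $f_{\rm low}$, because $|1-\lambda/z|\le1$ on $[0,w]$. At most $2/w+1$ further single steps give $f<1/2$.

Let $N$ be the first index with $f(x_N)<1/2$. The gradients $g_0,\dots,g_{N-1}$ are nonzero, so by (6) the point $x_N$ depends continuously on $(\rho_1,\dots,\rho_{N-1})$ near the constructed values. Replacing each zero $\rho_k$ by a sufficiently small positive number preserves the strict inequality and makes every $\theta_k$ finite. □

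Theorems 5 and 10 together prove (5).

## 5. Conclusions

On strictly convex quadratics of unrestricted dimension, with exact line search, the best spectral parameters satisfying $\theta_k\ge\theta_*>1$ have worst-case halving time $\kappa^{3/4+o(1)}$. The exponent is the same for every fixed $\theta_*$. Thus no replacement for formula (3) that keeps a uniform margin above 1 can recover the $\sqrt\kappa$ complexity of conjugate gradients, although suitable parameters improve on the order $\kappa$ of steepest descent by a power of $\kappa$.

A logarithmic gap remains in (5). The parameters of Theorem 10 are chosen using the spectral measure of the gradient, and we do not know whether an inexpensive formula attains the same exponent. The results also leave open what can be gained from deliberately inexact steps.

## References

[1] G. Zhou and Q. Ni, "A spectral Dai-Yuan-type conjugate gradient method for unconstrained optimization," *Mathematical Problems in Engineering*, vol. 2015, Article ID 839659, 2015.

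[2] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, pp. 177–182, 1999.

[3] E. G. Birgin and J. M. Martínez, "A spectral conjugate gradient method for unconstrained optimization," *Applied Mathematics and Optimization*, vol. 43, pp. 117–128, 2001.

[4] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[5] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

[6] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[7] I. Kuruzov, I. Dorofeev, and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727, 2026.

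[8] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

[9] M. J. Colbrook, G. Stepaniants, and A. Townsend, "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics," arXiv:2609.04659, 2026.

[10] L. Pronzato, H. P. Wynn, and A. Zhigljavsky, "A dynamical-system analysis of the optimum s-gradient algorithm," in *Optimal Design and Related Areas in Optimization and Statistics*, pp. 39–80, Springer, 2009.

[11] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *Journal of Mathematics and Physics*, vol. 32, pp. 243–255, 1953.

[12] L. Pronzato and A. Zhigljavsky, "Gradient algorithms for quadratic optimization with fast convergence rates," *Computational Optimization and Applications*, vol. 50, pp. 597–617, 2011.

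[13] C. C. Gonzaga and R. M. Schneider, "On the steepest descent algorithm for quadratic functions," *Computational Optimization and Applications*, vol. 63, pp. 523–542, 2016.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] T. S. Chihara, *An Introduction to Orthogonal Polynomials*, Gordon and Breach, 1978.

[16] G. Szegő, *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.

[17] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
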